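# One Shared Bit Makes Noisy Bayesian Network Policy Gradient Globally Optimal in Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Letting agents condition on each other's actions through a Bayesian network can take policy gradient beyond Nash equilibria to the global optimum. For general cooperative Markov games, this has been shown only for the fully-correlated network, whose size is exponential in the number of agents. We prove that one parent per agent is enough. If all agents observe one learned, payoff-irrelevant bit and add Gaussian noise to the log-barrier policy gradient, then most iterates are $\epsilon$-optimal after a number of steps polynomial in $1/\epsilon$ and quadratic in the number of joint actions. The policy has linear size, and no decomposition of the game is assumed. This is a special case of a convergence theorem for arbitrary networks, which identifies the joint deviations that a network can discover. An exponential lower bound shows that, without signals, only the fully-correlated network has the same guarantee at this noise level.

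## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), a team of agents learns to maximize a common return. Most methods use product policies, which stay small as the team grows. Policy gradient on such policies converges to Nash equilibria [1, 2], and these can be far from optimal. A fleet of search drones, for example, may settle on a poor division of the terrain that no single drone can improve. Bayesian network (BN) policies [3] address this by letting each agent observe the actions of its parents in a directed acyclic graph (DAG). Chen et al. [4], who use the drone example, ask how to obtain the benefit of such correlation without losing scalability.

The existing answers require the DAG to contain the interactions of the game. Convergence rates to the optimum are given for the fully-correlated BN in [4], and for its natural policy gradient in [5]. Sparser networks are known to suffice when the game approximately decomposes over subteams [6], or when the DAG is built from a known coordination graph [7]. For a general game, all of these results fall back on the fully-correlated BN, whose last agent stores one parameter for every state and joint action.

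We show that the DAG does not have to reflect the game. We keep the parameterization, objective and assumptions of [4], add private Gaussian noise to the update, and allow nodes whose binary actions affect neither rewards nor transitions.

- On every DAG, the dynamics reach policies that resist a class of joint deviations that we call cascades (Theorem 1). Conversely, a policy that strictly resists all cascades traps the dynamics for exponentially long (Theorem 4).
- On a star around one bit, the dynamics reach the global optimum with $O(|\mathcal S|\sum_i|\mathcal A^i|)$ parameters instead of $\Theta(|\mathcal S|\prod_i|\mathcal A^i|)$ (Theorem 2).
- On a fixed binary tree of bits, they reach policies that no coalition of $k$ agents can improve, in time polynomial in the number of agents for each fixed $k$ (Theorem 3). This gives a polynomial-time approximation scheme for drones covering targets with disks (Corollary 1).

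The mechanism has precedents. The idea that drift in the responses to unused messages undermines inefficient equilibria comes from evolutionary game theory [8, 9], and redundant encodings play a similar role in evolutionary search [10]. The unused half of the star acts like the hot copy in replica exchange [11]. Purpose-built experimentation rules are also known to reach team optima [12, 13]. Our contribution is to prove that the BN objective produces this effect with no comparison or swap step, to determine its reach on every DAG, and to give rates for Markov games. General bounds for noisy gradient methods are exponential in the dimension and the inverse noise level [14], whereas ours are polynomial in both. The proof uses the stationarity theorem of [15], the path method of [16], and the observation of [17] that optimization needs less than mixing.

## 2 Preliminaries

**Cooperative Markov Game.** A cooperative Markov game has $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^N$, a transition kernel $P$, a team reward $r$, an initial distribution $\mu$ and a discount factor $\gamma\in[0,1)$. Every agent observes the state and has at least two actions. Put $m:=\max_i|\mathcal A^i|$ and $H:=1/(1-\gamma)$.

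For a joint policy $\pi:\mathcal S\to\Delta(\mathcal A)$, let $V_\pi$ be the expected discounted return from $\mu$. Let $A_\pi(s,a)$ be the advantage function, and let $d^\pi(s):=\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s)$ be the unnormalized visitation measure. The performance difference lemma [18] states that

$$V_{\pi'}-V_\pi=\sum_s d^{\pi'}(s)\sum_a\pi'(a|s)A_\pi(s,a).\tag{1}$$

A deterministic joint policy is a map $\phi:\mathcal S\to\mathcal A$. It is a product policy, so it can be executed without communication.

**Definition 1** ($\epsilon$-Optimal Policy). A policy $\pi$ is *$\epsilon$-optimal* if its optimality gap $\max_{\pi'}V_{\pi'}-V_\pi$ is at most $\epsilon$.

**Definition 2** ($(\epsilon,k)$-Strong Nash Policy). A deterministic policy $\phi$ is *$(\epsilon,k)$-strong Nash* if no set of at most $k$ agents can raise the value by more than $\epsilon$ by jointly changing their policies while the others follow $\phi$.

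The case $k=1$ is the usual $\epsilon$-Nash condition, and the case $k=N$ is $\epsilon$-optimality.

## 3 Bayesian Network Joint Policy

Let $\mathcal G$ be a DAG on the agents, and let $\mathcal P^i$ be the parents of $i$. A *row* is a triple $c=(i,s,a^{\mathcal P^i})$. It carries a distribution $\pi(\cdot|c)$ over the $m_c:=|\mathcal A^i|$ actions of agent $i$. The joint policy and its tabular softmax parameterization are

$$\pi(a|s)=\prod_i\pi\big(a^i\,\big|\,i,s,a^{\mathcal P^i}\big),\qquad \pi_\theta(x|c)\propto\exp(\theta_{c,x}).$$

Agent $i$ has $n_i:=|\mathcal S||\mathcal A^{\mathcal P^i}||\mathcal A^i|$ parameters, and $n:=\sum_i n_i$. Adding a constant to a row does not change the policy. We therefore take $\theta$ in the subspace $\Theta\subset\mathbb R^n$ where every row sums to zero. The DAG is *fully-correlated* if every two nodes are adjacent.

A *table* $\sigma$ selects one action $\sigma(c)$ in every row. Executing it gives a deterministic joint policy $\phi_\sigma$. The *greedy policy* of $\theta$ is $\phi_\sigma$ for the table that selects the largest logit in each row. We write $V_\theta$ and $V_\sigma$ for the values of $\pi_\theta$ and $\phi_\sigma$.

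**Definition 3** (Signals). A *signal* is an additional node with actions $\{0,1\}$ on which neither $r$ nor $P$ depends. Its rows are learned like all others.

- The *one-bit star* has one signal, which is the only parent of every agent.
- The *signal tree* has $2N-1$ signals forming a binary tree with $N$ leaves and depth $\lceil\log_2N\rceil$, directed away from the root. Each agent has its own leaf as its only parent.

A game with signals is again a cooperative Markov game with the same optimal value. In statements about a general DAG, $N$ counts all nodes, including any signals.

**Definition 4** (Cascade). For joint actions $a\ne b$, let $D:=\{i:a^i\ne b^i\}$, and let $\mathrm{Ch}(D)$ be the set of nodes with a parent in $D$. We call $b$ a *cascade* from $a$ if exactly one member of $D$, the *initiator*, has no parent in $D$. Its *cost* is $\prod_{j\in\mathrm{Ch}(D)}|\mathcal A^j|$.

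In a cascade, every deviating node except the initiator sees one of its parents deviate. On the empty DAG, the cascades are the unilateral deviations. On a fully-correlated DAG, every deviation is a cascade.

**Definition 5** ($(\epsilon,K)$-Stable Policy). A deterministic policy $\phi$ is *$(\epsilon,K)$-stable* if $V_\psi\le V_\phi+\epsilon$ for every deterministic $\psi$ such that, at each state $s$, either $\psi(s)=\phi(s)$ or $\psi(s)$ is a cascade from $\phi(s)$ of cost at most $K$.

## 4 Learning dynamics

### 4.1 Noisy policy gradient dynamics with log-barrier regularization

Up to an additive constant, the objective of [4], which extends that of [19], is

$$L_\lambda(\theta):=V_\theta+\lambda\sum_{i=1}^N\frac1{n_i}\sum_{\text{rows }c\text{ of }i}\ \sum_{x\in\mathcal A^i}\log\pi_\theta(x|c).$$

We study the update

$$\theta_{t+1}=\theta_t+\eta\,\hat g_t+\sqrt{2\eta/\beta}\;\xi_t.\tag{2}$$

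Here $\theta_0,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors in $\Theta$, so each agent draws its own noise. The vector $\hat g_t=g(\theta_t,\zeta_t)$ is an unbiased estimate of $\nabla L_\lambda(\theta_t)$, computed from fresh i.i.d. randomness $\zeta_t$, with mean squared error at most $v$ at every $\theta$. Exact gradients are the case $v=0$.

**Assumption 1.** $d^\pi(s)>0$ for all $\pi$ and $s$.

**Assumption 2.** Rewards are bounded, and are normalized to lie in $[0,1]$.

By Assumption 1 and compactness, $M:=\max_{\pi,\pi',s}d^\pi(s)/d^{\pi'}(s)$ is finite. Adding signals does not change it.

The update (2) is the Langevin algorithm for the probability density $\nu\propto\exp(\beta L_\lambda)$ on $\Theta$. For a positive $C^1$ probability density $\rho$, the analogue of the squared gradient norm is the relative Fisher information

$$\mathrm{FI}(\rho):=\int_\Theta\|\nabla\log(\rho/\nu)\|^2\rho .$$

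### 4.2 Convergence rate of noisy BN policy gradient dynamics

The analysis in [4] shows that points with small gradient are near-optimal. That statement is false on sparse networks, and we replace it by one about distributions. Put $\alpha:=\beta\lambda$ and $\ell:=\log(\beta H^2Nm)$. The *cell* of a table $\sigma$ is

$$\Omega_\sigma:=\{\theta\in\Theta:\ \theta_{c,\sigma(c)}-\theta_{c,x}\ge\ell\ \text{ for all }c\text{ and all }x\ne\sigma(c)\}.$$

**Lemma 1** (Approximately stationary distributions concentrate on stable policies, proof in Appendix A.1). Let Assumptions 1 and 2 hold, with $\beta\ge2$, $0<\alpha\le1/\ell$, $\epsilon>0$ and $K\ge1$. Let $\Omega^\star$ be the union of the cells $\Omega_\sigma$ for which $\phi_\sigma$ is $(\epsilon,K)$-stable. Then every positive $C^1$ probability density $\rho$ on $\Theta$ satisfies

$$\rho(\Theta\setminus\Omega^\star)\le30\,\ell mN\alpha+15\,nK\exp\Big(-\frac{\beta\epsilon}{M|\mathcal S|}\Big)+\frac{125\,NKn^2}{\alpha^2}\,\mathrm{FI}(\rho).$$

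The coefficient of $\mathrm{FI}(\rho)$ contains no factor exponential in $\beta$. This gives the following rate.

**Theorem 1** (Convergence rate on an arbitrary DAG, proof in Appendix A.2). Let Assumptions 1 and 2 hold, let $\mathcal G$ be any DAG, and let $K\ge1$ and $\epsilon,\delta\in(0,1]$. Set

$$\beta=\frac{M|\mathcal S|}{\epsilon}\log\frac{60nK}{\delta},\qquad\alpha=\frac{\delta}{120\,\ell mN},\qquad I_0=\frac{\delta\alpha^2}{500NKn^2},\qquad\Gamma=\beta H+n\log\frac{en}{\alpha}+1 .$$

Run (2) with $\lambda=\alpha/\beta$, $\eta=I_0/(4000\beta H^6n)$ and $v\le I_0/(24\beta^2)$. Suppose that

$$T\ \ge\ \frac{24000\,\beta^2H^6n\,\Gamma}{I_0^2}\ =\ \tilde O\Big(\frac{K^2}{\epsilon^3\delta^6}\Big)\cdot\mathrm{poly}(n,M,H),$$

and draw $t$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-\delta$, the greedy policy $\phi$ of $\theta_t$ is $(\epsilon,K)$-stable and $|V_{\theta_t}-V_\phi|\le\epsilon$.

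Here $\tilde O$ hides logarithmic factors. The theorem covers all but an expected $\delta$ fraction of the iterates. A best-iterate bound would say little in this setting, because pure noise also visits good policies occasionally.

The main idea is that rows which the team does not currently use have almost no effect on the value. The noise moves these rows freely, and the barrier stops them from drifting to infinity. They therefore keep trying new responses to a deviation that has not yet occurred. Once they describe a profitable cascade, its initiator sees an ordinary unilateral improvement. The value does not have to fall at any point along this route.

**Theorem 2** (Global optimality with one bit, proof in Appendix A.3). Let Assumptions 1 and 2 hold. On the one-bit star, which has $n=2|\mathcal S|(1+\sum_i|\mathcal A^i|)$ parameters, run (2) as in Theorem 1 with $K=|\mathcal A|$ and accuracy $\epsilon/2$. After

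$$T=\tilde O\Big(\frac{|\mathcal A|^2}{\epsilon^3\delta^6}\Big)\cdot\mathrm{poly}(N,m,|\mathcal S|,M,H)$$

or more steps, a uniformly chosen iterate and its greedy policy are both $\epsilon$-optimal with probability at least $1-\delta$.

For comparison, Theorem 2 of [4] uses $\Theta(|\mathcal S||\mathcal A|)$ parameters. It bounds the best iterate after $2^N|\mathcal A|^2\epsilon^{-2}$ steps, up to polynomial factors. Our bit is needed only during training, since the greedy policy is a product policy.

**Theorem 3** (Stability against coalitions, proof in Appendix A.3). Let Assumptions 1 and 2 hold, and let $1\le k\le N$. On the signal tree, which has $n\le6mN|\mathcal S|$ parameters, run (2) as in Theorem 1 with $K=(4N^2m)^k$. After

$$T=(4N^2m)^{2k}\cdot\mathrm{poly}(N,m,|\mathcal S|,M,H,1/\epsilon,1/\delta)$$

or more steps, the greedy policy of a uniformly chosen iterate is $(\epsilon,k)$-strong Nash with probability at least $1-\delta$.

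The same tree serves every $k$ and every game with $N$ agents. It can therefore be used when any agent may interact with any other, as in the drone example.

**Corollary 1** (Drone search, proof in Appendix A.3). Consider the one-step game in which each of $N$ drones chooses one of $m$ given disks in the plane, and the reward is the fraction of $J$ given targets that are covered. Fix $\epsilon_0>0$. On the signal tree, after $\mathrm{poly}(N,m,J,1/\delta)$ steps, the greedy policy of a uniformly chosen iterate covers at least $1-\epsilon_0$ times the optimal number of targets with probability at least $1-\delta$.

These results also hold when gradients are estimated from trajectories. The REINFORCE estimate with geometric stopping times has second moment at most $4NH^4$, so batches of $\lceil4NH^4/v\rceil$ trajectories suffice. The total number of trajectories is then cubic in $K$.

For a learner that sees only the rewards of the actions it plays, polynomial dependence on $|\mathcal A|$ and on $\binom Nk$ cannot be avoided. Finding a single hidden rewarding joint action takes $\Omega(|\mathcal A|)$ plays. For coalitions, take binary actions and let $|a|$ count the ones in $a$. Put $r(a)=(N-|a|)/(2N)$, except that $r(b)=1$ at one hidden $b$ with $|b|=k$. For $\epsilon<1/(2N)$, only $b$ is $(\epsilon,k)$-strong Nash, and finding it takes $\Omega\big(\binom Nk\big)$ plays.

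### 4.3 Exponential lower bound in the absence of profitable cascades

**Theorem 4** (Strictly stable policies are traps, proof in Appendix A.4). Let Assumptions 1 and 2 hold, let $\mathcal G$ be any DAG, and let $\kappa>0$. Suppose that a deterministic policy $\phi$ has $A_\phi(s,b)<0$ for every $s$ and every cascade $b$ from $\phi(s)$. Then there are $u,p_0>0$, independent of $\eta,\lambda,\beta$, with the following property. For exact gradients and all $\eta\in(0,1]$, $\lambda\in[0,u]$ and $\beta>0$, with probability at least $p_0$, every iterate with

$$t\le e^{u\beta/4}/\sqrt{2n}$$

has greedy policy $\phi$ and satisfies $|V_{\theta_t}-V_\phi|\le\kappa$.

Theorems 1 and 4 together determine, up to ties, where the low-noise dynamics can settle in time polynomial in $\beta$. They settle at the policies that have no profitable cascade, and each such policy occurs with positive probability.

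**Corollary 2** (Networks without signals, proof in Appendix A.4). Let $\mathcal G$ be a DAG on the agents alone.

1. If $\mathcal G$ is fully-correlated, Theorem 1 with $K=|\mathcal A|$ gives $2\epsilon$-optimal iterates in every game satisfying Assumptions 1 and 2.
2. Otherwise, there are a one-step game and constants $u,p_0>0$ such that, for exact gradients and all $\eta\le1$, $\lambda\le u$ and $\beta\ge1/\epsilon$, with probability at least $p_0$ the first $e^{\Omega(1/\epsilon)}$ iterates all have optimality gap at least $1/4$.

The guarantee thus needs all $N(N-1)/2$ edges without a signal, while $N$ edges suffice with one. The scale $\beta\gtrsim1/\epsilon$ is the one at which $\nu$ can resolve value differences of order $\epsilon$. For a single agent with two actions whose rewards differ by $4\epsilon$, reflecting the logits shows that a draw from $\nu$ favors the worse action with probability at least $1/(1+e^{4\beta\epsilon})$.

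## 5 Limitations

The results are tabular and assume full observability, state coverage and injected noise. The polynomial factors are large, the dependence on $\epsilon$ is worse than in [4], and we report no experiments. The guarantees concern most iterates rather than the last one. Theorem 4 treats constant hyperparameters and does not cover annealing or restarts.

The elapsed time $\eta T$ in Theorem 1 is linear in $K$, up to logarithms, and the second factor of $K$ comes from the stepsize. Lemma 1 applies to any method that makes the Fisher information small, so more accurate samplers such as [20] are a natural route to removing that factor.

## A Proof of Theorems 1–4

For a row $c$ at state $s$, let $\pi^{c\to x}$ be the BN policy $\pi$ with row $c$ replaced by the point mass at $x$. Define

$$g_{c,x}(\pi):=d^\pi(s)\sum_a\pi^{c\to x}(a|s)A_\pi(s,a).$$

**Lemma 2.**

(a) If two BN policies are within total variation distance $\kappa$ in every row, their values differ by at most $H^2N\kappa$.

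(b) Fix all rows except $c$, and let $V[q]$ be the value when row $c$ equals $q$. If $q$ is a convex combination of $q_1,\dots,q_k$, then $\min_jV[q_j]\le V[q]\le\max_jV[q_j]$.

(c) $\partial V_\theta/\partial\theta_{c,x}=\pi_\theta(x|c)\,g_{c,x}(\pi_\theta)$.

*Proof.* (a) Couple the nodes in topological order. At each state, the two joint action distributions are then within total variation distance $N\kappa$. Apply (1), using that $A_\pi(s,\cdot)$ has mean zero under $\pi$, that its range has length at most $H$, and that $\sum_sd^{\pi'}(s)=H$.

(b) Let $\pi$ and $\pi'$ have row $c$ equal to $q$ and $q'$. They agree away from $s$, and $\pi'(\cdot|s)=\sum_xq'(x)\pi^{c\to x}(\cdot|s)$. By (1),

$$V[q']-V[q]=\frac{d^{\pi'}(s)}{d^\pi(s)}\sum_xq'(x)\,g_{c,x}(\pi).\tag{3}$$

The sum is linear in $q'$ and vanishes at $q'=q$. It is therefore nonnegative at some $q_j$ and nonpositive at some $q_j$.

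(c) Differentiate (3) at $q'=q$ in the direction $\partial q/\partial\theta_{c,x}=q(x)(e_x-q)$. ∎

**Lemma 3.** For $\lambda\le1$, the function $L_\lambda$ is $9H^3$-smooth and $\|\nabla L_\lambda\|\le H^2+\sqrt n$.

*Proof.* Use primes for derivatives along a unit vector $z$, and fix $s$. For a joint action $a$, let $c_i$ be the row used by node $i$. Put

$$X_i:=z_{c_i,a^i}-\mathbb E_{x\sim\pi(\cdot|c_i)}z_{c_i,x},\qquad W_i:=\mathrm{Var}_{x\sim\pi(\cdot|c_i)}z_{c_i,x}.$$

Then $(\log\pi(a|s))'=\sum_iX_i$ and $(\log\pi(a|s))''=-\sum_iW_i$, and $\sum_iW_i\le\|z\|^2=1$. In topological order, the $X_i$ are martingale differences with conditional variances $W_i$, so $\mathbb E(\sum_iX_i)^2\le1$. Hence $\sum_a|\pi'(a|s)|\le1$ and $\sum_a|\pi''(a|s)|\le2$.

Write $V=\mu^\top Gr_\pi$ with $G=(I-\gamma P_\pi)^{-1}$. In the $\ell_\infty$ operator norm, $\|G\|=H$, $\|G'\|\le\gamma H^2$ and $\|G''\|\le2H^3+2H^2$. Thus $|V'|\le\gamma H^2+H=H^2$ and $|V''|\le2H^3+4H^2+2H\le8H^3$.

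The barrier has partial derivatives

$$\frac\lambda{n_i}\big(1-m_c\,\pi_\theta(x|c)\big),\tag{4}$$

each at most $\lambda$ in absolute value. Its Hessian is block diagonal, with blocks $-(\lambda m_c/n_i)(\mathrm{diag}\,q-qq^\top)$ for $q=\pi_\theta(\cdot|c)$. Each block has norm at most $\lambda$. ∎

### A.1 Proof of Lemma 1

For a row $c$ of node $i$, put $\alpha_c:=\alpha/n_i$. Since $\ell>1$,

$$\alpha_c\ge\alpha/n,\qquad\alpha_cm_c\le1,\qquad\sum_c\alpha_cm_c=N\alpha .$$

We can write

$$\nu=e^{\beta V_\theta}\nu_0,\qquad\nu_0:=w/Z,\qquad w(\theta):=\prod_c\prod_x\pi_\theta(x|c)^{\alpha_c},$$

where $Z$ normalizes $\nu$. It is finite by (9) below. The function $\nu_0$ is invariant under permuting the logits within a row.

Let $f:=\sqrt{\rho/\nu}$, extended to $\mathbb R^n$ so that it is invariant under row shifts, and write $\partial_{c,b}:=\partial/\partial\theta_{c,b}$. Then

$$\int f^2\nu=1,\qquad\sum_{c,b}\int(\partial_{c,b}f)^2\,\nu=\tfrac14\mathrm{FI}(\rho).\tag{5}$$

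We may assume that $\mathrm{FI}(\rho)<\infty$. A *$(c,b)$-line* is a line in $\Theta$ obtained by varying $\theta_{c,b}$ alone and recentering the row. For fixed $(c,b)$ these lines are parallel, so inequalities between integrals along them extend to $\Theta$ by Fubini's theorem.

The proof has three parts. We bound the mass outside all cells, compare neighboring cells, and then route every unstable cell to a better one.

**Lemma 4.** $\rho\big(\Theta\setminus\bigcup_\sigma\Omega_\sigma\big)\le30\,\ell mN\alpha+4n\,\mathrm{FI}(\rho)/\alpha^2$.

*Proof.* Let $B_{c,b}$ be the set of $\theta$ such that

$$\big|\theta_{c,b}-\max_{x\ne b}\theta_{c,x}\big|\le\ell\qquad\text{and}\qquad V_{\pi_\theta^{c\to b}}\ge V_\theta-1/\beta .$$

These sets cover the complement of the cells. Indeed, if $\theta$ lies in no cell, then in some row $c$ the set $X$ of actions whose logits are within $\ell$ of the maximum has at least two elements. Conditioning this row on $X$ moves it by at most $me^{-\ell}$ in total variation. By Lemma 2(a), the value changes by at most $H^2Nme^{-\ell}=1/\beta$. By Lemma 2(b), some $b\in X$ then has $V_{\pi_\theta^{c\to b}}\ge V_\theta-1/\beta$, and so $\theta\in B_{c,b}$.

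Fix a $(c,b)$-line and parameterize it by $z=\theta_{c,b}-\max_{x\ne b}\theta_{c,x}$. Put $\Lambda:=1/(\alpha_cm)$. Take a point $z$ of the line that lies in $B_{c,b}$, and let $y\in[z,z+\Lambda]$.

Row $c$ at $y$ is a convex combination of row $c$ at $z$ and the point mass at $b$. Lemma 2(b) therefore gives $V(y)\ge V(z)-1/\beta$. Also, $\partial_{c,b}\log\nu_0=\alpha_c(1-m_c\pi_\theta(b|c))\ge-1/\Lambda$. Together these give $\nu(y)\ge e^{-2}\nu(z)$.

By Cauchy–Schwarz, $f(z)^2\le2f(y)^2+2\Lambda\int_z^{z+\Lambda}(f')^2$. Averaging over $y$ and multiplying by $\nu(z)$,

$$f(z)^2\nu(z)\le2e^2\Big(\frac1\Lambda\int_{\mathbb R}f^2\nu+\Lambda\int_{\mathbb R}(f')^2\nu\Big).$$

The admissible $z$ lie in $[-\ell,\ell]$. Integrating over them, and then over all $(c,b)$-lines, gives

$$\rho(B_{c,b})\le4e^2\ell\Big(\alpha_cm+\frac{n}{\alpha m}\int(\partial_{c,b}f)^2\nu\Big).$$

Sum over $(c,b)$, using (5), $\ell\alpha\le1$ and $m\ge2$. ∎

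Define $F(\sigma):=\big(\int_{\Omega_\sigma}f^2\nu_0\big)^{1/2}$. Lemma 2(a) gives $|V_\theta-V_\sigma|\le1/\beta$ on $\Omega_\sigma$. Hence

$$e^{-1}\rho(\Omega_\sigma)\le e^{\beta V_\sigma}F(\sigma)^2\le e\,\rho(\Omega_\sigma).\tag{6}$$

Call two tables *neighbors* if they differ in exactly one row. For neighbors, put

$$\mathcal D(\sigma,\sigma'):=e^{\beta\min(V_\sigma,V_{\sigma'})}\big(F(\sigma)-F(\sigma')\big)^2.$$

**Lemma 5.** The sum of $\mathcal D(\sigma,\sigma')$ over ordered pairs of neighbors is at most $8e\,n^2\,\mathrm{FI}(\rho)/\alpha^2$.

*Proof.* Let $\sigma$ and $\sigma'$ differ in row $c$, with $\sigma(c)=a$ and $\sigma'(c)=b$. Define $U(\sigma,\sigma')\supset\Omega_\sigma$ by weakening the single constraint $\theta_{c,a}-\theta_{c,b}\ge\ell$ to $\theta_{c,a}-\theta_{c,b}>0$.

On this set, every other row is within $me^{-\ell}$ of its point mass under $\sigma$, and row $c$ is within $me^{-\ell}$ of a mixture of $a$ and $b$. By Lemma 2(a) and (b),

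$$V_\theta\ge\min(V_\sigma,V_{\sigma'})-1/\beta\qquad\text{on }U(\sigma,\sigma').\tag{7}$$

The set $U(\sigma,\sigma')$ is a union of halves of $(c,b)$-lines, parameterized by $x=\theta_{c,a}-\theta_{c,b}\in(0,\infty)$. Along each of them, $\nu_0$ is proportional to $e^{-\alpha_cx}(C+e^{-x})^{-\alpha_cm_c}$ for some constant $C\ge1$. Since $\alpha_cm_c\le1$, the second factor varies by a ratio of at most 2.

We use Hardy's inequality: for $h\in C^1[0,\infty)$ with $h(0)=0$,

$$\int_0^\infty h^2e^{-\alpha_cx}\,dx\le\frac4{\alpha_c^2}\int_0^\infty(h')^2e^{-\alpha_cx}\,dx.$$

To see this, integrate by parts to get $\alpha_c\int_0^Xh^2e^{-\alpha_cx}\le2\int_0^Xhh'e^{-\alpha_cx}$, apply Cauchy–Schwarz, and let $X\to\infty$.

Let $W\theta$ be the endpoint $x=0$ of the half-line through $\theta$, obtained by raising $\theta_{c,b}$ to $\theta_{c,a}$. Hardy's inequality gives

$$\int_{U(\sigma,\sigma')}(f-f\circ W)^2\nu_0\le\frac8{\alpha_c^2}E(\sigma,\sigma'),\qquad E(\sigma,\sigma'):=\int_{U(\sigma,\sigma')}(\partial_{c,b}f)^2\nu_0.\tag{8}$$

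Let $R$ swap $\theta_{c,a}$ and $\theta_{c,b}$. It preserves $\nu_0$ and Lebesgue measure, and it maps $\Omega_\sigma$ onto $\Omega_{\sigma'}$. If $W'$ is the endpoint map for the pair $(\sigma',\sigma)$, then $W'R\theta=W\theta$. By the triangle inequality,

$$|F(\sigma)-F(\sigma')|\le\|f-f\circ R\|_{L^2(\Omega_\sigma,\nu_0)}\le\|f-f\circ W\|_{L^2(\Omega_\sigma,\nu_0)}+\|f-f\circ W'\|_{L^2(\Omega_{\sigma'},\nu_0)}.$$

With (8), this gives

$$\big(F(\sigma)-F(\sigma')\big)^2\le\frac{16n^2}{\alpha^2}\big(E(\sigma,\sigma')+E(\sigma',\sigma)\big).$$

By (7),

$$e^{\beta\min(V_\sigma,V_{\sigma'})}E(\sigma,\sigma')\le e\int_{U(\sigma,\sigma')}(\partial_{c,b}f)^2\nu .$$

For fixed $(c,b)$, the sets $U(\sigma,\sigma')$ are disjoint, because $\sigma$ selects the unique largest logit of each row at every point of $U(\sigma,\sigma')$. Summing over ordered pairs and using (5) gives the bound $2\cdot(16n^2/\alpha^2)\cdot e\cdot\mathrm{FI}(\rho)/4$. ∎

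Call $\sigma$ *unstable* if $\phi_\sigma$ is not $(\epsilon,K)$-stable, and put $\epsilon':=\epsilon/(M|\mathcal S|)$.

**Lemma 6.** Each unstable $\sigma$ can be assigned a path of distinct tables $\sigma=\sigma_0,\sigma_1,\dots,\sigma_l$, with $1\le l\le N$ and consecutive tables neighbors, so that:

1. $V_{\sigma_j}=V_\sigma$ for $j<l$, and $V_{\sigma_l}\ge V_\sigma+\epsilon'$;
2. each ordered pair of neighbors is used by at most $K$ paths;
3. each table is the endpoint of at most $nK$ paths.

*Proof.* Let $\phi$ fail to be $(\epsilon,K)$-stable, with witness $\psi$. By (1), some state $s$ has $d^\psi(s)A_\phi(s,\psi(s))>\epsilon/|\mathcal S|$. Put $a:=\phi(s)$ and $b:=\psi(s)$. Let $\phi'$ play $b$ at $s$ and agree with $\phi$ elsewhere. By (1) again,

$$V_{\phi'}-V_\phi=d^{\phi'}(s)A_\phi(s,b)\ge\epsilon'.$$

Fix one such pair $(s,b)$ for each $\phi$. The choice depends on $\phi$ only, and not on the table that induces it. Let $D$ and $i$ be the deviating set and the initiator of the cascade $b$.

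Now take any $\sigma$ with $\phi_\sigma=\phi$. For each $j\in\mathrm{Ch}(D)$ in turn, set the row $(j,s,b^{\mathcal P^j})$ to $b^j$, skipping rows that already have this entry. Since $b^{\mathcal P^j}\ne a^{\mathcal P^j}$, these rows are never used in executing $\phi$. The induced policy therefore stays $\phi$. Finally, set the row $(i,s,a^{\mathcal P^i})$ to $b^i$. As $i\notin\mathrm{Ch}(D)$, there are at most $N$ steps.

The last table induces $\phi'$. Only state $s$ is affected, and there we use induction in topological order. Suppose the parents of node $j$ play according to $b$.

- If $j\in\mathrm{Ch}(D)$ or $j=i$, then $j$ uses a row that has been set to $b^j$.
- Otherwise $j\notin D$, because $D\setminus\{i\}\subset\mathrm{Ch}(D)$. Also $b^{\mathcal P^j}=a^{\mathcal P^j}$, so $j$ plays $a^j=b^j$.

This proves item 1.

Suppose a table $\tau$ appears on the path of $\sigma$ before the endpoint. Then $\phi_\tau=\phi_\sigma$, so $\tau$ determines $(s,b)$. Moreover, $\sigma$ agrees with $\tau$ outside the rows $(j,s,b^{\mathcal P^j})$ with $j\in\mathrm{Ch}(D)$. This leaves at most $\prod_{j\in\mathrm{Ch}(D)}|\mathcal A^j|\le K$ choices of $\sigma$, which proves item 2. Item 3 follows because a table has at most $n$ neighbors. ∎

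We can now prove Lemma 1. Along the path of an unstable $\sigma$, Cauchy–Schwarz gives

$$F(\sigma)^2\le2F(\sigma_l)^2+2N\sum_{j<l}\big(F(\sigma_j)-F(\sigma_{j+1})\big)^2 .$$

Multiply by $e^{\beta V_\sigma}$ and use item 1 of Lemma 6:

$$e^{\beta V_\sigma}F(\sigma)^2\le2e^{-\beta\epsilon'}e^{\beta V_{\sigma_l}}F(\sigma_l)^2+2N\sum_{j<l}\mathcal D(\sigma_j,\sigma_{j+1}).$$

Sum over all unstable $\sigma$. Items 2 and 3, inequality (6), the disjointness of the cells and Lemma 5 give

$$\sum_{\sigma\text{ unstable}}\rho(\Omega_\sigma)\le2e^2nKe^{-\beta\epsilon'}+\frac{16e^2NKn^2}{\alpha^2}\mathrm{FI}(\rho).$$

Add the bound of Lemma 4, and use $2e^2<15$ and $16e^2+4<125$. ∎

### A.2 Proof of Theorem 1

We use the unbiased case of [15, Theorem 7], which states the following. Let $\nu\propto e^{-U}$ be a probability density on $\mathbb R^d$, with $U\in C^2$ and $\nabla U$ being $L$-Lipschitz. Let $G_t$ be an unbiased estimate of $\nabla U(x_{th})$, computed from fresh i.i.d. randomness, with mean squared error at most $\bar v$. For a standard Brownian motion $B$, define

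$$x_\tau=x_{th}-(\tau-th)G_t+\sqrt2\,(B_\tau-B_{th}),\qquad\tau\in[th,(t+1)h].$$

Let $\rho_\tau$ be the law of $x_\tau$. If $0<h<1/(14L)$, then

$$\frac1{Th}\int_0^{Th}\mathrm{FI}(\rho_\tau)\,d\tau\le\frac{2\,\mathrm{KL}(\rho_0\|\nu)}{Th}+16L^2dh+8\bar v .$$

Apply this on $\Theta$ with $U=-\beta L_\lambda$ and $h=\eta/\beta$, so that $x_{th}=\theta_t$. We have $d\le n$ and $\bar v=\beta^2v$. Lemma 3 gives $L=9\beta H^3$, and the condition on $h$ holds.

*Initial divergence.* Consider one row, on the region where action $a$ has the largest logit. Use the coordinates $y_x=\theta_{c,x}-\theta_{c,a}\le0$ for $x\ne a$. The volume element is $dy/\sqrt{m_c}$, and $\prod_x\pi_\theta(x|c)^{\alpha_c}\le\prod_{x\ne a}e^{\alpha_cy_x}$. Hence

$$\int_\Theta w\le\prod_cm_c\,\alpha_c^{-(m_c-1)}\le(en/\alpha)^n,\qquad\log Z\le\beta H+n\log(en/\alpha).\tag{9}$$

Under the standard Gaussian $\rho_0$, we have $\mathbb E\log\rho_0\le0$. Jensen's inequality gives $\mathbb E[-\log\pi_\theta(x|c)]\le\log m+\frac12\le m$, so $\mathbb E[-\log w]\le N\alpha m\le1$. Since $V_\theta\ge0$,

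$$\mathrm{KL}(\rho_0\|\nu)=\mathbb E[\log\rho_0-\beta V_\theta-\log w]+\log Z\le\Gamma .$$

*Stability of the interpolation.* With the stated parameters, each of the three terms in the cited bound is at most $I_0/3$. Between grid times, $\rho_\tau$ is a Gaussian convolution, so it is smooth and positive. The conditions $\beta\ge2$ and $\alpha\le1/\ell$ also hold. Draw $\tau$ uniformly from $[0,Th)$. Averaging Lemma 1 over $\tau$ gives

$$\Pr(x_\tau\notin\Omega^\star)\le\frac\delta4+\frac\delta4+\frac\delta4 .$$

*Passing to the iterates.* The index $t=\lfloor\tau/h\rfloor$ is uniform on $\{0,\dots,T-1\}$. By Lemma 3,

$$\mathbb E\|x_\tau-\theta_t\|^2\le\eta^2\big((H^2+\sqrt n)^2+v\big)+2hn\le I_0/4 .$$

So $\|x_\tau-\theta_t\|\le1/2$, except with probability at most $I_0\le\delta/4$.

With probability at least $1-\delta$, therefore, $\theta_t$ is within distance $1/2$ of a cell $\Omega_\sigma$ for which $\phi_\sigma$ is $(\epsilon,K)$-stable. In every row of $\theta_t$, the action $\sigma(c)$ then leads by at least $\ell-1>0$. The greedy policy of $\theta_t$ is thus $\phi_\sigma$. Lemma 2(a) gives $|V_{\theta_t}-V_\sigma|\le H^2Nme^{1-\ell}=e/\beta\le\epsilon$. ∎

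### A.3 Proof of Theorem 2, Theorem 3 and Corollary 1

*Proof of Theorem 2.* Write a joint action of the star as $(z,a)$, where $z$ is the bit. For every $b\in\mathcal A$, the joint action $(1-z,b)$ is a cascade from $(z,a)$. Its initiator is the signal, and its cost is $|\mathcal A|$.

Given $\phi$, let $\psi$ flip the bit at every state and have the agents follow an optimal deterministic policy. This $\psi$ is admissible in Definition 5. Every $(\epsilon/2,|\mathcal A|)$-stable policy is therefore $\epsilon/2$-optimal. Apply Theorem 1 to the $N+1$ nodes of the star. ∎

*Proof of Theorem 3.* Suppose that, at some state, between one and $k$ agents change their actions. Flip every signal on the paths from the root to their leaves. The result is a cascade initiated by the root.

The set $\mathrm{Ch}(D)$ consists of the deviating agents and the two children of each flipped internal signal. At most $k\lceil\log_2N\rceil$ internal signals are flipped. The cost is thus at most

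$$m^k\,4^{k\lceil\log_2N\rceil}\le(4N^2m)^k=K .$$

When the other agents follow $\phi$, a coalition faces a Markov decision process. It therefore has a deterministic stationary best response. At each state, this response either agrees with $\phi$ or extends to a cascade of cost at most $K$. So $(\epsilon,K)$-stability implies the $(\epsilon,k)$-strong Nash property. Apply Theorem 1 to the $3N-1$ nodes of the network. ∎

*Proof of Corollary 1.* We use the local search guarantee of [21, Theorem 3 with its proof, and Theorem 4] for covering points by disks in the plane. For each $\epsilon_0>0$, there is a constant $k$ with the following property. If a family of $N$ of the given disks cannot be improved by exchanging at most $k$ of its members, then it covers at least $1-\epsilon_0$ times the maximum number of points that $N$ of the given disks can cover.

Apply Theorem 3 with coalition size $\min(k,N)$ and $\epsilon=1/(2J)$. Here $|\mathcal S|=M=H=1$. Rewards are multiples of $1/J$, so no coalition of that size can improve the greedy joint action at all.

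If the chosen disks are distinct, the cited result applies. If two drones choose the same disk, one of them can move without uncovering any target. Then no available disk contains an uncovered target, and the joint action is optimal. ∎

### A.4 Proof of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Call the rows $c=(i,s,\phi(s)^{\mathcal P^i})$ *used*, and write $a_c:=\phi(s)^i$. For a used row $c$ and an action $x\ne a_c$, define the *margin* $y_{c,x}:=\theta_{c,a_c}-\theta_{c,x}$.

*Sign of the gradient.* Let $\pi$ be any BN policy whose used rows are the point masses at $a_c$. Its other rows are arbitrary, and its joint policy is $\phi$. Fix a used row $c$ of node $i$ at state $s$, fix $x\ne a_c$, and draw $b\sim\pi^{c\to x}(\cdot|s)$.

A node other than $i$ can deviate from $\phi(s)$ only if one of its parents does. So no ancestor of $i$ deviates, node $i$ plays $x$, and $b$ is a cascade initiated by $i$. There are finitely many states and cascades. The hypothesis therefore gives a constant $g_0>0$ such that $g_{c,x}(\pi)\le-2g_0$ for all such $\pi$, $c$ and $x$.

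The functions $g_{c,x}$ and $V$ are uniformly continuous on the compact set of BN policies. Hence there is $Y>0$ such that, whenever all margins are at least $Y$,

$$g_{c,x}(\pi_\theta)\le-g_0\ \text{ for all used }c\text{ and }x\ne a_c,\qquad|V_\theta-V_\phi|\le\kappa .$$

This holds whatever the unused rows are. The greedy policy on this region is $\phi$.

*Drift of a margin.* The partial derivatives of $V_\theta$ in a row sum to zero. On the region above, Lemma 2(c) and (4) therefore give

$$\partial_{c,a_c}L_\lambda-\partial_{c,x}L_\lambda\ge2g_0\,\pi_\theta(x|c)-\lambda .$$

Put $u:=\min\{1/2,\ g_0e^{-Y-2}/m\}$, and let $\lambda\le u$. The right-hand side is at least $-u$ throughout the region. It is at least $u$ when $y_{c,x}\le Y+2$, because then $\pi_\theta(x|c)\ge e^{-Y-2}/m$.

*Escape probability.* Let $2p_0>0$ be the probability that all margins of $\theta_0$ exceed $Y+2$, and condition on this event. Suppose that $t$ is the first time at which some margin is below $Y$. Let $t'<t$ be the last earlier time at which that margin exceeded $Y+2$, and put $j:=t-t'$.

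Over these $j$ steps, the margin falls by more than 2. The gradient contributes at least $\eta u(j-1)-\eta u\ge\eta uj-1$. The noise must therefore contribute less than $-(1+\eta uj)$.

For a fixed margin and fixed $t',t$, this noise is a centered Gaussian of variance $4\eta j/\beta$, independent of $\theta_0$. The probability of such a contribution is at most

$$\exp\Big(-\frac{\beta(1+\eta uj)^2}{8\eta j}\Big)\le e^{-u\beta/2},$$

where we used $(1+z)^2\ge4z$. A union bound over margins and pairs $t'<t\le T$ shows that the conditional probability of leaving the region by time $T$ is at most $nT^2e^{-u\beta/2}$. This is at most $1/2$ when $T\le e^{u\beta/4}/\sqrt{2n}$. ∎

*Proof of Corollary 2.* In a fully-correlated DAG, the first deviating node in topological order is a parent of all the other deviating nodes. Every deviation is thus a cascade of cost at most $|\mathcal A|$, and item 1 follows from Theorem 1.

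Otherwise, choose non-adjacent agents $i$ and $j$, and joint actions $a$ and $b$ that differ exactly at $i$ and $j$. Take one state and $\gamma=0$. Put $r(a)=1/2$ and $r(b)=1$, with reward zero elsewhere.

Neither $i$ nor $j$ has a parent in $\{i,j\}$, so $b$ is not a cascade from $a$. Every cascade from $a$ therefore has advantage $-1/2$. Theorem 4 with $\phi=a$ and $\kappa=1/4$ gives item 2. ∎
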